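\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\rf}{\mathcal{F}}
\newcommand{\rg}{\mathcal{G}}
\newcommand{\rr}{\mathcal{R}_{m,n}}
\newcommand{\outputf}{\mathrm{O}}
\newcommand{\amb}{\mathrm{amb}}

\begin{document}

\title{The Cost of Removing Ties from Multi-Class Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random forest leaves an input undecided if the vote of its trees is tied. With two classes, one extra tree removes all ties and changes no decision. We determine the cost for $m \geq 3$ classes. Every forest of $t$ trees can be replaced by a tie-free forest of $mt + \binom{m}{2}$ trees that keeps all of its decisions. We show that the factor $m$ is optimal. For fixed $m$ and $\epsilon > 0$, there are forests of $t$ decision stumps for which every such replacement with at most $(m-\epsilon)t$ trees has $2^{\Omega(t^{1/4})}$ rules. For the same forests, and for replacements with $2^{o(t^{1/5})}$ rules that keep all decisions, we also determine the share of ties that must remain under a smaller budget of trees. Asymptotically, it is a step function of the budget. With three classes, all ties remain below $2t$ trees, and one third remain between $2t$ and $3t$ trees.
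\end{abstract}

\section{Introduction and Related Work}

Random forests \cite{Bre01} classify an input by letting a collection of decision trees vote. Since the trees consist of simple rules, forests are natural targets for logical and probabilistic explanation methods. These methods have to account for every input, including those on which several classes share the highest number of votes.

Potyka, Yin and Toni \cite{PYT22} call such inputs \emph{ambiguous} and study them as part of their encoding of forests by argumentation graphs and Markov networks. They show that detecting ambiguous inputs is NP-complete and that counting them is \#P-complete. Ambiguous inputs are the reason why their Markov network is not a Bayesian network, and their sampling algorithm has to discard them. In their experiments, about 2\% of the input equivalence classes are ambiguous. They point out that an odd number of trees avoids the problem for two classes, and they remark, without a formal statement, that no simple workaround exists for more classes.

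One can always break ties by changing the voting rule. We ask whether they can be removed by changing the \emph{forest}, so that any method designed for plain voting applies to the result and never meets an ambiguous input. The new forest must keep all decisions of the old one and is otherwise arbitrary. For a forest with $t$ trees and $m \geq 3$ classes, we obtain the following answers.
\begin{itemize}
\item $m$ copies of every tree and $\binom{m}{2}$ constant trees always suffice (Proposition~\ref{prop_upper}).
\item For every fixed $m$, there are forests of stumps that require $(m-o(1))t$ trees if the new forest has $2^{o(t^{1/4})}$ rules, and $mt - O(D^4)$ trees if it has depth $D = o(t^{1/4})$ (Proposition~\ref{prop_main}). Some bound on the size is needed, because a single tree with $2^t$ rules can replace these forests.
\item For the same forests and replacements with $2^{o(t^{1/5})}$ rules, we determine the asymptotic share of ties that must remain with $\beta t$ trees, for every non-integer constant $\beta > 1$ (Proposition~\ref{prop_staircase}).
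\end{itemize}
Thus the optimal factor jumps from $1$ to $3$ when a third class is added. The lower bounds follow from a rigidity property. After a few features have been fixed, a small forest that keeps all decisions must vote exactly like an integer number of copies of the old forest plus some constant trees.

The closest earlier work studies how many trees are needed for the majority function of $n$ bits. Kumano and Akutsu \cite{KA22} proved a size lower bound that is exponential in $n/T$ for forests of $T$ trees. Akutsu, Melkman and Takasu \cite{AMT23} showed that a constant number of the $n$ trees can be saved at polynomial size. Kulikov and Podolskii \cite{KP17} studied the related problem of computing majority by majority gates of small fan-in. These results concern two classes, where ties are no obstacle, and our bounds concern forests with \emph{more} trees than features. Ji and Darwiche \cite{JD26} compile multi-class forests into circuits whose class formulas allow ties, and Xia \cite{Xia21} studies the probability of ties in large elections. We are not aware of an earlier lower bound on the cost of removing ties.

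We borrow several tools. Scaling scores and adding offsets is a folklore way of encoding a tie-breaking order. We bound the number of sensitive blocks as Nisan and Szegedy do \cite{NS94}, and fix a maximal family of blocks as Nisan does \cite{Nis91}. We lower degrees by querying a hitting set of the top monomials, an idea of Nisan and Smolensky (see \cite{BdW02}), and we eliminate long rules greedily, as in size-width arguments for resolution \cite{BW01}. All proofs are given in the appendix.

\section{Random Forests and Ambiguous Inputs}

We use the model of \cite{PYT22} with classes $1, \dots, m$. A decision tree is identified with its set of \emph{rules}, one for each leaf. On every input, exactly one rule is \emph{active}, and the tree votes for the class of this rule. The tree \emph{reads} the features that occur in the premise of the active rule. A \emph{stump} has a single test, and a \emph{constant tree} has none.

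A forest $\rf$ is a multiset of trees. Its number of rules is the total over all trees, and its depth is the largest number of features in a premise. The \emph{vote vector} of $\rf$ on an input $x$ lists the number of votes for each class. The classes with the most votes \emph{lead}. If a single class leads, it is the output $\outputf_\rf(x)$. Otherwise $\outputf_\rf(x) = \bot$ and $x$ is \emph{ambiguous}. For Boolean features, $\amb(\rf)$ denotes the fraction of inputs that are ambiguous.

\begin{definition}[Preserving Forest]
Let $\rf$ and $\rg$ be forests over the same features and classes. $\rg$ \emph{preserves} $\rf$ if $\outputf_\rg(x) = \outputf_\rf(x)$ whenever $\outputf_\rf(x) \neq \bot$. $\rg$ is \emph{tie-free} if it has no ambiguous input.
\end{definition}

Note that $\rg$ need not contain any tree of $\rf$. On an ambiguous input of $\rf$, it may even return a class that does not lead in $\rf$.

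\section{Removing Ties with Copies and Constants}

For two classes and an even number of trees, every decided vote has a margin of at least two. Adding any one tree therefore gives a tie-free preserving forest. With more classes, a margin can be one, so we first stretch the margins.

\begin{definition}[Scaled Forest]
For $k \geq 1$ and $c \in \{0, \dots, k-1\}^m$, the forest $\rf[k,c]$ consists of $k$ copies of every tree of $\rf$ and, for every class $a$, of $c_a$ constant trees that vote for $a$.
\end{definition}

\begin{proposition}
\label{prop_upper}
Let $\rf$ be a forest with $t$ trees and $m$ classes.
\begin{enumerate}
\item $\rf[k,c]$ preserves $\rf$. An input on which exactly $a$ and $b$ lead in $\rf$ is ambiguous for $\rf[k,c]$ if and only if $c_a = c_b$.
\item For $c = (0, 1, \dots, m-1)$, the forest $\rf[m,c]$ is tie-free and has $mt + \binom{m}{2}$ trees.
\end{enumerate}
\end{proposition}

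If $k < m$, some classes share an offset. We let $\tau(m,k)$ denote the smallest possible fraction of the $\binom{m}{2}$ pairs of classes that share an offset when at most $k$ different offsets are used. It is attained by spreading the classes evenly. For $m = qk + r$ with $0 \leq r < k$, this gives
$$\tau(m,k) = \frac{r \binom{q+1}{2} + (k-r)\binom{q}{2}}{\binom{m}{2}}.$$
The scaled forest looks wasteful, since it uses no tree that is larger than the original ones. As we show next, much larger trees do not help.

\section{Lower Bounds for Preserving Forests}

Our hard instances consist of stumps that compare all pairs of classes.

\begin{definition}[Round-Robin Forest]
Let $m \geq 3$ and let $n \geq 4$ be even. For every pair $e = \{a,b\}$ of classes with $a<b$, the forest $\rr$ has a \emph{group} of $n$ Boolean features. For each of them, it has a stump that votes for $a$ if the feature is $1$ and for $b$ otherwise. It has $t = n\binom{m}{2}$ features and trees.
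\end{definition}

\begin{example}
The vote vectors of $\mathcal{R}_{3,4}$ include $(5,5,2)$, $(2,5,5)$ and $(4,5,3)$. A constant tree for class $1$ resolves the first tie. It leaves the second one in place, and it turns the third vote into a new tie.
\end{example}

In this section, $v$ is the vote vector of $\rr$, and $w$ is the vote vector of a forest $\rg$ with $T$ trees. We let $s_e(x)$ be the number of ones in group $e$ minus $n/2$, and we call $x$ \emph{central} if $s(x) = 0$. All classes are tied on central inputs. We let $E_{ab}$ be the set of inputs on which exactly $a$ and $b$ lead in $\rr$.

A \emph{subcube} is the set of inputs that extend a partial assignment. The assigned features are \emph{fixed} and the others are \emph{free}. We say that $\rg$ has \emph{depth at most $D$ on} a subcube $Q$ if every tree reads at most $D$ free features on every input in $Q$. In this case, every coordinate of $w$ is a multilinear polynomial of degree at most $D$ in the free features.

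\subsection{Rigidity of the Vote Vector}

Preservation only prescribes which coordinate of $w$ is largest. The following lemma shows that, on a large subcube, it determines $w$ up to scale and offsets.

\begin{lemma}[Rigidity]
\label{lemma_rigidity}
Let $\rg$ preserve $\rr$ and let $T \leq mt$. Let $D \geq 1$ be an integer with $640m^4D^4 \leq n$. Let $Q$ be a subcube with at most $n/8$ fixed features on which $\rg$ has depth at most $D$. Then we can fix at most $40m^4D^4$ further features so that, for some integer $\lambda$, the vector $w - \lambda v$ is constant on the resulting subcube.
\end{lemma}

Intuitively, the votes of $\rg$ must be almost equal on central inputs, because one feature that few trees read can make any class win. An integer-valued polynomial of low degree and small range becomes constant once a few features are fixed. Moreover, most features are read by different trees, so their effects add up. Together, these facts make $w$ affine on a large subcube. The decision boundaries of $\rr$ then determine its slope.

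The next lemma explains why the slope $\lambda$ is both the price that we pay and the number of offsets that we get for it.

\begin{lemma}
\label{lemma_offsets}
Let $\rg$ preserve $\rr$. Suppose that $w = \lambda v + c$ on a subcube $Q$ with $K \leq n/4$ fixed features, where $\lambda$ is an integer and $c$ is a constant vector.
\begin{enumerate}
\item $\lambda \geq 1$, and the entries of $c$ take at most $\lambda$ different values.
\item $T \geq \lambda(t - K)$.
\item If $a \neq b$ and $c_a = c_b$, then $Q \cap E_{ab}$ is non-empty and all its elements are ambiguous for $\rg$.
\end{enumerate}
\end{lemma}

In order to pass from depth to size, we use \emph{query strategies}. A query strategy looks at the features of an input one at a time, and it may choose each feature based on the previous answers. Its answers define a subcube.

\begin{lemma}
\label{lemma_pruning}
Let $\rg$ be a forest over $t$ Boolean features with at most $S$ rules, and let $D \geq 1$. There is a strategy with at most $\lceil 8t \ln S / D \rceil$ queries such that, for a uniformly random input, $\rg$ has depth at most $D$ on the resulting subcube with probability at least $1 - 1/S$.
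\end{lemma}

\subsection{Removing All Ties}

A tie-free forest needs $m$ different offsets and therefore slope at least $m$. This gives our main result.

\begin{proposition}[Optimality]
\label{prop_main}
There is an absolute constant $C$ such that the following holds for every tie-free forest $\rg$ with $T$ trees that preserves $\rr$.
\begin{enumerate}
\item If $\rg$ has depth at most $D \geq 1$ and $640m^4D^4 \leq n$, then
$$T \geq m\,(t - 40m^4D^4).$$
\item If $\rg$ has at most $S \geq t$ rules and $C(mt \ln S)^{4/5} \leq n$, then
$$T \geq m\,\big(t - C(mt\ln S)^{4/5}\big).$$
\item For fixed $m$ and $\epsilon > 0$, if $T \leq (m-\epsilon)t$, then $\rg$ has $2^{\Omega(t^{1/4})}$ rules.
\item If $m \leq t^{1/15}$, then $\rg$ has at least $(1-o(1))\,mt$ rules as $t \to \infty$.
\end{enumerate}
\end{proposition}

For fixed $m$ and $D$, Item 1 matches Proposition~\ref{prop_upper} up to an additive constant. Item 4 makes no assumption on the trees of $\rg$. Since $\rr$ has $2t$ rules, it shows that removing ties can increase the size of a forest superlinearly when the number of classes grows.

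\subsection{Removing a Share of the Ties}

We may hope that a smaller budget still removes most ties. To analyze this, we first note that almost all ties of $\rr$ involve two classes and lie close to the center. For $A \geq 1$, let $p_A$ be the fraction of inputs that lie in $E_{ab}$ and satisfy $|s_e| \leq A\sqrt{n}$ for all $e$. By symmetry, $p_A$ does not depend on the pair $\{a,b\}$.

\begin{lemma}
\label{lemma_ties}
For fixed $m$, we have $\amb(\rr) = \Theta(n^{-1/2})$. Three or more classes lead on a fraction $O(1/n)$ of the inputs, and
$$\tbinom{m}{2}\, p_A \geq \big(1 - O(A^{-2}) - O(n^{-1/2})\big) \cdot \amb(\rr).$$
\end{lemma}

We can now show that scaled forests are optimal for smaller budgets as well.

\begin{proposition}[Trade-off]
\label{prop_staircase}
Fix $m \geq 3$, an integer $k$ with $1 \leq k < m$ and $\epsilon > 0$, and let $n \to \infty$.
\begin{enumerate}
\item If $\rg$ preserves $\rr$ and has at most $(k+1-\epsilon)t$ trees and $2^{o(t^{1/5})}$ rules, then
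$$\amb(\rg) \geq (\tau(m,k) - o(1)) \cdot \amb(\rr).$$
\item For a suitable $c$, the forest $\rr[k,c]$ has $kt + O(1)$ trees and
$$\amb(\rr[k,c]) = (\tau(m,k) + o(1)) \cdot \amb(\rr).$$
\end{enumerate}
\end{proposition}

\begin{example}
We have $\tau(3,1) = 1$ and $\tau(3,2) = 1/3$. Hence, within the size bound, a preserving forest with $1.99t$ trees removes only a vanishing share of the ties of $\mathcal{R}_{3,n}$. With $2t + O(1)$ trees we can remove two thirds of them, and $2.99t$ trees do no better asymptotically. With $3t+3$ trees we can remove all of them.
\end{example}

\section{Other Workarounds}

Constant trees favor some classes over others. For two classes this can be avoided, since the extra tree can be a copy of an existing one. For three classes, the pigeonhole argument for distinct subset sums \cite{Erd56} shows that copies alone can be exponentially expensive.

\begin{proposition}
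\label{prop_copies}
Let $t \geq 8$. Let $\rf$ have three classes, $t$ features with domain $\{1,2,3\}$, and for each feature one tree that returns its value. A tie-free forest that preserves $\rf$ and consists only of copies of trees of $\rf$ has at least $2^{t/4}/(t+1) - 1$ trees.
\end{proposition}

Finally, our lower bounds really depend on keeping \emph{all} decisions. They fail as soon as a tiny fraction of the decisions may change.

\begin{proposition}
\label{prop_errors}
For fixed $m$, there is a tie-free forest with $o(t)$ trees of depth $O(\log^2 t)$ that changes the decision of $\rr$ on only a fraction $t^{-\omega(1)}$ of the non-ambiguous inputs.
\end{proposition}

\section{Conclusions and Future Work}

The remark in \cite{PYT22} that ties have no simple workaround beyond two classes can be made exact. For a fixed number $m \geq 3$ of classes, removing all ties while keeping all decisions multiplies the number of trees by $m$ in the worst case, unless the new forest has $2^{\Omega(t^{1/4})}$ rules. Several questions remain open. We do not know whether this bound on the number of rules can be raised to $2^{\Omega(t)}$, or whether the factor $m$ is still necessary when $m$ is close to $t$. It would also be interesting to extend Proposition~\ref{prop_copies} to all forests of small trees that treat the classes symmetrically.

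\appendix

\section{Proofs}

We use the following notation for $\rr$. Let $V$ be the matrix whose column for the pair $\{a,b\}$ with $a<b$ has entry $1$ in row $a$, entry $-1$ in row $b$ and zeros elsewhere. Then
$$v(x) = (t/m)\mathbf{1} + V s(x).$$
Let $s^{ab}$ be the vector that moves one vote from every class $h \notin \{a,b\}$ to $a$ and one to $b$. Its entries are $\pm 1$ at the pairs $\{a,h\}$ and $\{b,h\}$ and $0$ elsewhere. The vector $Vs^{ab}$ has entries $m-2$ at $a$ and $b$ and $-2$ elsewhere.

We write $x^B$ for the input obtained from $x$ by flipping the features in $B$, and $x^j$ for $x^{\{j\}}$. If a tree reads no feature of $B$ on $x$, then it has the same active rule on $x$ and on $x^B$.

We need two classical results.
\begin{itemize}
\item \emph{Markov's inequality} \cite{Che66}: if a real polynomial $P$ of degree at most $D$ satisfies $|P| \leq \rho$ on $[0,1]$, then $|P'| \leq 2D^2\rho$ on $[0,1]$.
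\item \emph{The local limit theorem} \cite{Fel68}: if $Y$ is binomial with parameters $N$ and $1/2$ and $A$ is fixed, then
$$\Pr[Y = j] = (1+o(1))\sqrt{2/(\pi N)}\; e^{-2(j-N/2)^2/N}$$
uniformly for integers $j$ with $|j - N/2| \leq A\sqrt{N}$.
\end{itemize}

\begin{proof}[\textbf{Proof of Proposition \ref{prop_upper}}]
If $\rf$ has vote vector $v$, then $\rf[k,c]$ has vote vector $kv + c$. Since $|c_a - c_b| < k$, the inequality $v_a > v_b$ implies $kv_a + c_a > kv_b + c_b$. Hence the classes that lead in $\rf[k,c]$ are those with the largest offset among the classes that lead in $\rf$. Both items follow.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma_rigidity}}]
Throughout, ``feature'' means free feature of $Q$. Note that $T \leq m^3 n/2$, and put $\rho = 4m^3D$. On any input $z \in Q$, the trees read at most $TD$ features in total, counted with multiplicity. So among any $5n/16$ or more features, one is read by at most $16TD/(5n) \leq \rho/2$ trees. This gives:
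\begin{quote}
$(*)$ For every $z \in Q$, every set of at least $5n/16$ features contains one whose flip changes each difference $w_a - w_b$ by at most $\rho$.
\end{quote}
The subcube $Q$ contains central inputs. In each of them, every group has at least $3n/8$ features of each value.

\smallskip\noindent
\emph{Step 1: the votes are almost equal on central inputs.}
Let $z \in Q$ be central and let $a \neq b$. Apply $(*)$ to the features of group $\{a,b\}$ whose stumps vote for $b$. After the flip, $a$ is the only leading class of $\rr$, so that $w_a > w_b$. Hence $w_b(z) - w_a(z) \leq \rho$. As this holds for all $a,b$ and the votes sum to $T$, we have
\begin{equation}
\label{eq_range}
|w_a(z) - w_b(z)| \leq \rho \quad \text{and} \quad |w_a(z) - T/m| \leq \rho .
\end{equation}

\smallskip\noindent
\emph{Step 2: few disjoint balanced sets change the votes.}
Fix a central input $x \in Q$. Call a set $B$ of features \emph{balanced} if $x^B$ is central. Suppose that $B_1, \dots, B_\ell$ are disjoint balanced sets with $w(x^{B_i}) \neq w(x)$. Each of them raises some coordinate of $w$ by at least $1$, so some coordinate $w_a$ is raised by at least $\ell/m$ of them.

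Flip each of these latter sets independently with probability $\mu$, and let $P(\mu)$ be the expected value of $w_a - T/m$. Then $P$ is a polynomial of degree at most $D$ with $P'(0) \geq \ell/m$. All outcomes are central, so $|P| \leq \rho$ on $[0,1]$ by (\ref{eq_range}). Markov's inequality gives $\ell \leq 2mD^2\rho = 8m^4D^3$.

Choose a maximal disjoint family of such sets of size at most $2D$, and let $J_1$ be its union. Then $|J_1| \leq 16m^4D^4$, and by maximality
\begin{equation}
\label{eq_balanced}
w(x^B) = w(x) \quad \text{if $B$ is balanced, $|B| \leq 2D$ and $B \cap J_1 = \emptyset$.}
\end{equation}

\smallskip\noindent
\emph{Step 3: most flips do not interact.}
For a feature $i$, let $r_i$ be the number of trees that read $i$ on $x$. Let $r'_i$ be the number of pairs of a tree and a feature $j$ such that the tree reads $j$ on $x$ and reads $i$ on $x^j$. We have $\sum_i r_i \leq TD$ and $\sum_i r'_i \leq TD^2$. Let $J_2$ be the set of features with $r_i > n/(64D^2)$ or $r'_i > n/(64D)$. Then
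$$|J_2| \leq 128TD^3/n \leq 64m^3D^3 \leq 22m^4D^4.$$
Put $J = J_1 \cup J_2$, so that $|J| \leq 40m^4D^4 \leq n/16$. Outside $J$, every group still has at least $5n/16$ features of each value in $x$.

Let $\Delta_j = w(x^j) - w(x)$. We claim that, for every set $B$ of at most $2D$ features outside $J$, all but at most $3n/32$ features $j \notin B$ satisfy
\begin{equation}
\label{eq_additive}
w(x^{B \cup \{j\}}) - w(x^B) = \Delta_j .
\end{equation}
Call a tree \emph{affected} if it reads a feature of $B$ on $x$. There are at most $n/(32D)$ affected trees. We exclude the features that an affected tree reads on $x$ or on $x^B$, of which there are at most $n/16$. We also exclude every $j$ such that some tree reads $j$ on $x$ and a feature of $B$ on $x^j$. There are at most $\sum_{i \in B} r'_i \leq n/32$ of these.

Let $j$ be any other feature outside $B$. An affected tree contributes zero to both sides of (\ref{eq_additive}). An unaffected tree has the same active rule on $x$ and $x^B$. It also reads no feature of $B$ on $x^j$. Indeed, if it does not read $j$ on $x$, then its active rule is unchanged, and otherwise the second exclusion applies. So it has the same active rule on $x^j$ and $x^{B \cup \{j\}}$, and it contributes equally to both sides. This proves the claim.

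\smallskip\noindent
\emph{Step 4: the vote vector is affine once $J$ is fixed.}
Call two features outside $J$ \emph{opposite} if they belong to the same group and have different values in $x$. If $i$ and $j$ are opposite and $j$ satisfies (\ref{eq_additive}) for $B = \{i\}$, then (\ref{eq_balanced}) gives $\Delta_i + \Delta_j = 0$. Any two features outside $J$ with the same group and value have a common such $j$, because $2 \cdot 3n/32 < 5n/16$. Hence every group $e$ has an integer vector $U_e$ such that, for its features $i \notin J$, we have $\Delta_i = U_e$ if $x_i = 0$ and $\Delta_i = -U_e$ if $x_i = 1$.

Now let $B$ be a set of at most $D$ features outside $J$. For each $i \in B$ in turn, we add to the current set a new feature that is opposite to $i$ and satisfies (\ref{eq_additive}) for the current set. This is possible because $3n/32 + 2D < 5n/16$. The final set is balanced, avoids $J$ and has size at most $2D$. By (\ref{eq_balanced}) and (\ref{eq_additive}),
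$$w(x) = w(x^B) - \sum_{i \in B} \Delta_i .$$
A multilinear polynomial of degree at most $D$ that vanishes on all indicator vectors of sets of size at most $D$ is zero. So this identity holds for all sets $B$ outside $J$. Let $Q'$ be the subcube of $Q$ on which $J$ is fixed as in $x$, and let $U$ be the matrix with columns $U_e$. We have shown that
$$w(z) = w(x) + U s(z) \quad \text{for all } z \in Q'.$$
Every integer vector $s$ with $\|s\|_\infty \leq n/4$ equals $s(z)$ for some $z \in Q'$.

\smallskip\noindent
\emph{Step 5: $U$ is an integer multiple of $V$.}
Fix $a<b$ and consider the linear forms
$$\phi(s) = (Vs)_a - (Vs)_b, \qquad \psi(s) = (Us)_a - (Us)_b .$$
Let $u$ be the unit vector of the pair $\{a,b\}$. Applying $(*)$ at $x$ to the features outside $J$ that belong to this group and have value $0$ gives $|\psi(u)| \leq \rho$.

Let $s$ be an integer vector with $\|s\|_\infty \leq 4$ such that $a$ and $b$ are both maximal entries of $Vs$. The vectors $2\rho s + u$ and $2\rho s - u$ are realized in $Q'$, since $8\rho + 1 \leq n/4$. On the first, $\rr$ returns $a$, and on the second, it returns $b$. With $\delta = w_a(x) - w_b(x)$, preservation gives
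$$\delta + 2\rho\,\psi(s) + \psi(u) > 0 > \delta + 2\rho\,\psi(s) - \psi(u).$$
As $|\delta| \leq \rho$ by (\ref{eq_range}), it follows that $|\psi(s)| < 1$. Since $\psi(s)$ is an integer, it is $0$. In particular, $\psi(s^{ab}) = 0$.

The coefficients of $\phi$ lie in $\{0, \pm 1, 2\}$. Since $m \geq 3$, at least one of them is $\pm 1$. So the kernel of $\phi$ is spanned by integer vectors $s'$ with $\|s'\|_1 \leq 3$ and $\|s'\|_\infty \leq 2$. In $V(2s^{ab})$, the classes $a$ and $b$ are ahead of all others by $2m \geq 6$, and adding $Vs'$ changes any difference by at most $6$. Thus the previous paragraph applies to $2s^{ab} + s'$, and we get $\psi(s') = 0$. Hence $\psi = \lambda_{ab}\,\phi$ for some real number $\lambda_{ab} = \lambda_{ba}$.

Write $V_a$ for row $a$ of $V$. For three different classes $a,b,h$, the differences of the corresponding rows of $U$ sum to zero, so that
$$\lambda_{ab}(V_a - V_b) + \lambda_{bh}(V_b - V_h) + \lambda_{ha}(V_h - V_a) = 0 .$$
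The vectors $V_a - V_b$ and $V_b - V_h$ are linearly independent, and therefore $\lambda_{ab} = \lambda_{bh} = \lambda_{ha}$. So all these numbers equal a single $\lambda$, and all rows of $U - \lambda V$ are equal. The columns of $U$ and $V$ sum to zero, so $U = \lambda V$. As $V$ has an entry $1$, the number $\lambda$ is an integer. Hence $w - \lambda v$ is constant on $Q'$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma_offsets}}]
The vector $c$ is integral. Since $K \leq n/4$ and $n \geq 4$, every integer vector $s$ with $\|s\|_\infty \leq 1$ is realized in $Q$.

1. Let $a \neq b$ and let $h$ be a third class. Starting from a central input, move one vote from $h$ to $a$. Then $\rr$ returns $a$, and $v_a = v_b + 1$. Preservation gives $\lambda + c_a - c_b \geq 1$. Exchanging $a$ and $b$, we obtain
\begin{equation}
\label{eq_window}
|c_a - c_b| \leq \lambda - 1,
\end{equation}
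which implies the claim.

2. Let $K_a$ be the number of fixed features whose stumps vote for $a$. Some input in $Q$ has $v_a = K_a$. As $w_a \geq 0$ on this input, $c_a \geq -\lambda K_a$. Hence $T = \lambda t + \sum_a c_a \geq \lambda(t-K)$.

3. An input with $s = s^{ab}$ lies in $E_{ab}$. On $Q \cap E_{ab}$, we have $w_a = w_b$. Every other class $h$ has $v_h \leq v_a - 1$, and so $w_h < w_a$ by (\ref{eq_window}).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma_pruning}}]
Let $L$ be the number of rules that are consistent with the answers so far and mention more than $D$ free features. We stop if $L = 0$. Otherwise, one of the at most $2t$ literals on free features occurs in at least $LD/(2t)$ of these rules, and we query its feature. With probability $1/2$, the answer falsifies the literal. Since $L$ never increases, every step multiplies its expectation by at most $1 - D/(4t)$. After $\lceil 8t\ln S/D \rceil$ steps, the expectation is at most $S e^{-2\ln S} = 1/S$. If $L = 0$, then $\rg$ has depth at most $D$ on the current subcube.
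\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop_main}}]
We can assume that $T \leq mt$. Suppose that $w = \lambda v + c$ with an integer $\lambda$ on a subcube with $K \leq n/4$ fixed features. Since $\rg$ is tie-free, Item 3 of Lemma~\ref{lemma_offsets} shows that the $m$ entries of $c$ are different. Items 1 and 2 then give $\lambda \geq m$ and $T \geq m(t-K)$. It remains to find such a subcube.

1. Apply Lemma~\ref{lemma_rigidity} to the set of all inputs.

2. Let $C = 10240$ and $\kappa = (mt\ln S)^{4/5}$. From $t \geq n \geq \kappa$ we get $t \geq m^4$. Hence $D = \lceil (t \ln S/m^4)^{1/5} \rceil$ satisfies $m^4D^4 \leq 16\kappa$ and $t\ln S/D \leq \kappa$. By Lemma~\ref{lemma_pruning}, there is a subcube with at most $9\kappa \leq n/8$ fixed features on which $\rg$ has depth at most $D$. Since $640m^4D^4 \leq C\kappa \leq n$, Lemma~\ref{lemma_rigidity} applies to it. In total, we fix $K \leq 649\kappa \leq n/4$ features.

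3. Let $S$ be the maximum of $t$ and the number of rules. By Item 2, either $C\kappa > n$ or $C\kappa \geq \epsilon t/m$. In both cases, $\ln S = \Omega(t^{1/4})$.

4. Suppose that $\rg$ has at most $S = mt$ rules. As $n \geq 2t/m^2$, we have $\kappa/n = O\big(m^{14/5} t^{-1/5} (\ln t)^{4/5}\big) = o(1)$. By Item 2, $\rg$ has at least $(1-o(1))mt$ trees, and each tree has at least one rule.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma_ties}}]
For a uniformly random input, the variables $s_e$ are independent. Each has variance $n/4$ and takes every value with probability at most $n^{-1/2}$.

For each of the at least three pairs $e$ that meet $\{a,b\}$, the equation $v_a = v_b$ determines $s_e$ from the other variables. Hence $\Pr[v_a = v_b] \leq n^{-1/2}$. For any pair $f$, we can choose $e \neq f$ and use Chebyshev's inequality to obtain
$$\Pr\big[v_a = v_b \text{ and } |s_f| > A\sqrt{n}\big] \leq \frac{1}{4A^2\sqrt{n}}.$$
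The two equations $v_a = v_b$ and $v_a = v_h$ determine $s_{\{a,b\}}$ and $s_{\{a,h\}}$ from the other variables, because their coefficient matrix has determinant $\pm 3$. So they hold together with probability at most $1/n$. By union bounds, all claims follow once we show that $\Pr[E_{ab}] = \Omega(n^{-1/2})$.

Let $\sigma = 5m\sqrt{n}\, s^{ab}$, and let $f = \{a,h\}$ for a third class $h$. By the local limit theorem, with probability $\Omega(1)$ we have $|s_e - \sigma_e| \leq \sqrt{n}$ for all $e \neq f$. The variable $s_f$ has coefficient $\pm 1$ in $v_a - v_b$, so exactly one integer value of $s_f$ then gives $v_a = v_b$. This value is within $2m\sqrt{n}$ of $\sigma_f$ and thus has probability $\Omega(n^{-1/2})$. In this event, $\|s - \sigma\|_1 \leq 2m^2\sqrt{n}$. Hence $a$ and $b$ are ahead of all other classes by at least $5m^2\sqrt{n} - 4m^2\sqrt{n} > 0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop_staircase}}]
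1. Note that $T \leq mt$. Let $S$ be the maximum of $t$ and the number of rules, and let $D = \lceil (t^{1/5}\ln S)^{1/2} \rceil$. Then $\ln S = o(D)$ and $D^5 = o(t)$. We describe a query strategy with at most
$$K = \lceil 8t\ln S/D \rceil + 40m^4D^5 = o(n)$$
queries. For large $n$, all its subcubes have at most $n/8$ fixed features.

We first run the strategy of Lemma~\ref{lemma_pruning}, and give up if the depth has not dropped to $D$. We then proceed in rounds. In each round, we apply Lemma~\ref{lemma_rigidity} to the current subcube. It provides an integer $\lambda$ and a set $J$ of features such that $w - \lambda v$ is constant for \emph{some} assignment to $J$. We query all features in $J$.

Let $d$ be the largest degree of a coordinate of $w$ at the start of the round. Suppose that $d \geq 2$. A monomial of degree $d$ that avoids $J$ would keep its coefficient under every assignment to $J$. This is impossible, since one assignment makes $w$ affine. So the round lowers the degree, whatever the answers are. If $d \leq 1$, then $w - \lambda v$ is affine and its coefficients outside $J$ vanish. It is then constant after the round, whatever the answers are, and we stop. Thus there are at most $D$ rounds.

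Now run the strategy on a uniformly random input. For a group $e$, let $g_e$ be the number of queried ones minus the number of queried zeros in this group. It is the final value of a martingale with at most $K$ steps of size at most $1$, so $\mathbb{E}[g_e^2] \leq K$. Call a final subcube \emph{good} if we did not give up and $|g_e| \leq (Kn)^{1/4}$ for all $e$. By Lemma~\ref{lemma_pruning} and Chebyshev's inequality, the final subcube is good with probability $1 - o(1)$.

Let $Q$ be good, so that $w = \lambda v + c$ on $Q$. By Lemma~\ref{lemma_offsets}, we have $\lambda \leq T/(t-K) < k+1$ for large $n$, and $c$ takes at most $k$ values. So at least $\tau(m,k)\binom{m}{2}$ pairs satisfy $c_a = c_b$. For these pairs, the disjoint sets $Q \cap E_{ab}$ consist of ambiguous inputs of $\rg$.

Given $Q$, the variables $s_e$ are independent shifted binomial variables with $(1-o(1))n$ trials and mean $g_e/2 = o(\sqrt{n})$. Fix $A$. By the local limit theorem, every integer vector $s$ with $\|s\|_\infty \leq A\sqrt{n}$ has the same probability with and without conditioning on $Q$, up to a factor $1 + o(1)$. This factor is uniform in $s$ and in the good subcube $Q$. Membership in $E_{ab}$ depends only on $s$, so $\Pr[E_{ab} \mid Q] \geq (1-o(1))\,p_A$. Summing over the good subcubes and using Lemma~\ref{lemma_ties}, we get
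\begin{align*}
\amb(\rg) &\geq (1-o(1))\,\tau(m,k)\tbinom{m}{2}\,p_A \\
&\geq \big(1 - O(A^{-2}) - o(1)\big)\,\tau(m,k)\cdot\amb(\rr).
\end{align*}
As $A$ can be arbitrarily large, the claim follows.

2. Spread the classes evenly over the offsets $0, \dots, k-1$. All sets $E_{ab}$ have the same size. By Proposition~\ref{prop_upper}, exactly a fraction $\tau(m,k)$ of their union stays ambiguous. All other ambiguous inputs of $\rr[k,c]$ have three or more leading classes in $\rr$, and they are negligible by Lemma~\ref{lemma_ties}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop_copies}}]
Let $\rg$ be a preserving forest that consists of $T$ copies, and suppose that $(t+1)(T+1) < 2^{t/4}$. For a set $I$ of trees of $\rf$, let $W(I)$ be the total number of their copies in $\rg$. Every set of at least $t/4$ trees has two different subsets with the same size and the same value of $W$. Deleting their intersection leaves two disjoint non-empty sets with this property.

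We remove such pairs of sets until fewer than $t/4$ trees are left. This partitions the trees into $I_1, I_2, I_3$ with
$$|I_1| = |I_2| > 3t/8, \qquad |I_3| < t/4, \qquad W(I_1) = W(I_2).$$
Let $x$ be the input on which the trees in $I_a$ vote for $a$. If one tree of $I_2$ votes for class $3$ instead, then $\rf$ returns class $1$, because $t/4 + 1 \leq 3t/8$. Preservation gives $W(I_1) > W(I_3)$. Hence $x$ is ambiguous for $\rg$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop_errors}}]
Let $D = 2\lceil \ln^2 n \rceil$ and $r = \lceil \ln^{7/4} n \rceil$. In every group $\{a,b\}$ with $a<b$, form $\lfloor n/D \rfloor$ disjoint blocks of $D$ features, and keep the stumps of the remaining features. Replace the stumps of each block by $2r$ trees of depth $D$. The $j$-th of them votes for $a$ if the block has at least $D/2 - r + j$ ones, and for $b$ otherwise. The new forest has at most $2rt/D + O(D) = o(t)$ trees.

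If the number of ones in a block is within $r$ of $D/2$, then the replacement takes exactly $D/2 - r$ votes from each of $a$ and $b$. By Hoeffding's inequality, this holds for all blocks except with probability at most $2te^{-2r^2/D} = t^{-\omega(1)}$. In that case, all classes lose the same number of votes, and the output is unchanged. We finally apply Item 2 of Proposition~\ref{prop_upper} to the new forest. Since almost all inputs are non-ambiguous by Lemma~\ref{lemma_ties}, the claim follows.
\end{proof}

\end{document}
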